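# Information Rates of Bayesian Causal Inference under Arbitrary Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of individualized treatment effects in the Neyman–Rubin model, with accuracy measured by the Kullback–Leibler risk of the posterior. Alaa and van der Schaar expressed the optimal information rate through the metric entropies of the two response classes, and concluded that selection bias does not affect it. Their formula can fail once the propensity score approaches 0 or 1. We determine the optimal rate, up to logarithmic factors, for *every* bounded convex model, *every* feature distribution and *every* propensity score. The answer is an entropy with two metrics: the model is localized in the distance seen by the factual data, and the effects are covered in the population distance. For symmetric models the upper and lower bounds differ by a factor of order at most $\log n$, and we show that this factor is necessary. When the entropy has a dominant scale, the bounds match up to constants. In this way we obtain exact rates, with three regimes, for multivariate Sobolev classes under weak overlap. Finally, for symmetric models of bounded Rademacher complexity, an empirical Bayes procedure attains our upper bound without knowing the propensity score.

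## I. Introduction

The effect of a treatment on an individual is a difference of two outcomes, only one of which is recorded. In observational data, which one is recorded depends on the individual's features. Some subjects are rarely treated, and their treated outcomes must be inferred from other subjects through a model. How much can be learned therefore depends on the interaction between the model and the selection mechanism.

Alaa and van der Schaar [1] formalized this question through the *optimal information rate*. Their main result [1, Theorem 2] states that, for responses in classes $\mathcal F_0$ and $\mathcal F_1$, this rate is $\delta_0^2\vee\delta_1^2$. Here $\delta_\omega$ solves $H(\delta_\omega;\mathcal F_\omega)\asymp n\delta_\omega^2$, and $H$ is the metric entropy. The propensity score $\gamma$ does not appear.

The argument compares the population distance between two responses with their distance on the factual data. This requires $\gamma$ to be bounded away from 0 and 1. Under the stated assumption $0<\gamma<1$, the formula can be wrong by a power of $n$ (Theorem 4 below). In this paper we find the entropy condition that replaces it, with no overlap assumption at all.

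## II. Summary of the Results

In Section IV we show that the optimal information rate is equivalent to a Bayes risk under squared loss (Theorem 1).

In Section V we define numbers $\varepsilon_0,\dots,\varepsilon_K$, with $K\approx\log_2 n$, from covering numbers of the model. Our main result (Theorem 2) is that, for every convex model,

$$\max_k\varepsilon_k^2\ \lesssim\ I_n^*\ \lesssim\ \Big(\sum_k\varepsilon_k\Big)^2 .$$

For symmetric models the upper bound improves to $\sum_k\varepsilon_k^2$. The constants depend only on the noise variances. The model may couple the two responses, so the effect may be simpler than either of them.

We then recover the nonparametric rates of [1] and extend them to a range of weak overlap (Theorem 3). We compute what happens beyond that range for Sobolev classes (Theorem 4). We also show that neither the logarithm nor convexity can be removed (Theorem 5). Section VI treats an unknown propensity score (Theorem 6).

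## III. Related Work

Entropy characterizations of minimax risk go back to Le Cam [2], Birgé [3], and Yang and Barron [4]. Neykov [5] and Prasadan and Neykov [6] made them exact, up to constants, for arbitrary bounded convex classes. These results need a loss comparable to the information distance. In our problem that is the case of uniform overlap.

When the two distances are not comparable, the known general results restrict either the target or the geometry. For a scalar linear target, the modulus of continuity of Donoho and Liu [7] gives the rate; see Mou et al. [8] for average effects without overlap. For function-valued targets, Pathak, Wainwright and Xiao [9] treat ellipsoids under arbitrary random designs. Juditsky and Nemirovski [10] prove near-optimality for sets described by quadratic constraints. Kim [11] obtains treatment effect rates in kernel classes under weak overlap, without estimating the propensity score. Hölder classes under covariate shift are studied in [12], and univariate Besov classes with a vanishing design density in [13].

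To our knowledge, no earlier result gives matching bounds for a function-valued target, an arbitrary convex class and an arbitrary design together. Theorem 2 does so, including for classes on which linear estimators are suboptimal. The Hölder rates of [14]–[16] concern a different quantity, in which the worst case is also taken over propensity scores. Our results do not supersede them.

Several of our tools are borrowed. The lower bound is the usual local Fano argument. The use of the chain rule for information follows [4] and resembles the conditioning argument of [17]. Bounding a conditional mean by an entropy is an idea of Russo and Zou [18]. Our estimator for symmetric models is related to the polyhedral estimate of [10]. Theorem 1 uses nearly least favourable priors, as in Komaki [19]. The empirical process step in Theorem 6 parallels Hirshberg and Wager [20]. The new step is a recursion that gives the learner a description of the effect and then uses convexity to halve its length repeatedly, until none is left.

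## IV. Bayesian Causal Inference from Observational Data

### A. The Causal Model

The dataset $\mathcal D_n$ consists of independent observations $O_i=(X_i,\omega_i,Y_i)$, where

$$X_i\sim P,\qquad \omega_i\mid X_i\sim\mathrm{Bernoulli}(\gamma(X_i)),\qquad Y_i\mid X_i,\omega_i\sim\mathcal N\big(f_{\omega_i}(X_i),\sigma_{\omega_i}^2\big).$$

Here $P$ is any distribution on a measurable space $\mathcal X$, and $\gamma:\mathcal X\to[0,1]$ is any measurable function. We regard $f=(f_0,f_1)$ as a function on $\mathcal X\times\{0,1\}$. It belongs to a nonempty model $\mathcal F$ of measurable functions bounded by 1 in absolute value. Under unconfoundedness, the individualized treatment effect is $T_f=f_1-f_0$. We call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$.

Write $\sigma^2=\sigma_0^2+\sigma_1^2$ and $\underline\sigma=\sigma_0\wedge\sigma_1>0$. Let $\|\cdot\|_2$ be the $L_2(P)$ norm. The *factual seminorm* is

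$$\|f\|_\gamma^2=\int\big[(1-\gamma)f_0^2+\gamma f_1^2\big]\,dP .$$

The Gaussian divergence formula and the Cauchy–Schwarz inequality give

$$D_{\rm KL}(P_f^n\,\|\,P_g^n)\le\frac{n\|f-g\|_\gamma^2}{2\underline\sigma^2},\qquad \int\gamma(1-\gamma)\,T_f^2\,dP\le\|f\|_\gamma^2. \tag{1}$$

Constants $c,C$ depend only on $\sigma_0,\sigma_1$. In Theorems 3–5 and their proofs, constants may also depend on the fixed parameters of the example.

### B. Information Rates

A prior $\Pi$ on $f$ gives the predictive law $Q(x)=\int\mathcal N(T_g(x),\sigma^2)\,d\Pi(g\mid\mathcal D_n)$. Following [1], its risk is

$$\mathbb D_n(\Pi;f,\gamma)=\mathbb E_f\int D_{\rm KL}\big(\mathcal N(T_f(x),\sigma^2)\,\|\,Q(x)\big)\,dP(x).$$

**Definition 1. (Optimal Information Rate)** We set $I_n^*=I_n^*(\mathcal F,\gamma)=\inf_\Pi\sup_{f\in\mathcal F}\mathbb D_n(\Pi;f,\gamma)$.

Let $B_n$ be the supremum of the Bayes risk $\mathbb E\|T_f-\mathbb E[T_f\mid\mathcal D_n]\|_2^2$ over finitely supported priors on $\mathcal F$. The next theorem replaces [1, Theorem 1], which we do not use.

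**Theorem 1.** *For every model,*

$$cB_n\le c\,\inf_{\hat T}\sup_{f\in\mathcal F}\mathbb E_f\|\hat T-T_f\|_2^2\le I_n^*\le \frac{B_n}{2\sigma^2}.$$

*The last bound holds even if the infimum defining $I_n^*$ is restricted to finitely supported priors on $\mathcal F$ with rational weights. The same statements hold for a fixed design $(X_i,\omega_i)_{i\le n}$, with the loss still integrated against $P$.*

**Proof.** The first inequality is immediate. For the second, let $\Phi$ be the standard normal distribution function. Choose $\hat T(x)\in[-2,2]$ so that $\Phi(\hat T(x)/\sigma)$ is nearest to the mass that $Q(x)$ gives to $(0,\infty)$. By Pinsker's inequality, $|\hat T(x)-T_f(x)|^2$ is at most $C$ times the divergence at $x$.

For the third, put $\beta(\Pi)=\int\mathbb D_n(\Pi;f,\gamma)\,d\Pi(f)$, and let $\beta^*$ be its supremum over finitely supported priors on $\mathcal F$. The predictive law of $\Pi$ minimizes the $\Pi$-average risk among all predictive rules. Comparing it with $\mathcal N(\mathbb E[T_f(x)\mid\mathcal D_n],\sigma^2)$ gives $\beta^*\le B_n/(2\sigma^2)$.

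Fix $t\in(0,1/2)$ and choose $\Pi$ with $\beta(\Pi)>\beta^*-t^2$. Its weights can be taken rational, since $\beta$ is concave and hence continuous in the interior of a simplex. For $f\in\mathcal F$, let $\Pi'=(1-t)\Pi+t\delta_f$. Then

$$\beta^*\ge\beta(\Pi')\ge(1-t)\beta(\Pi)+t\,\mathbb D_n(\Pi';f,\gamma),$$

so $\mathbb D_n(\Pi';f,\gamma)\le\beta^*+t$.

The two predictive densities satisfy $q'=(1-w)q+wp$, where $p$ is the density of $\mathcal N(T_f(x),\sigma^2)$. The weight satisfies $w\le2t\Lambda_f/\Lambda_\Pi$, where $\Lambda_f$ and $\Lambda_\Pi$ are the likelihood and the marginal likelihood. Jensen's inequality gives $\int p^2/q\le e^{16/\sigma^2}$ and $\mathbb E_f[\Lambda_f/\Lambda_\Pi]\le e^{4n/\underline\sigma^2}$. Since $\log(q'/q)\le wp/q$,

$$\mathbb D_n(\Pi;f,\gamma)\le\beta^*+t+2t\,e^{16/\sigma^2+4n/\underline\sigma^2}\qquad\text{for all }f\in\mathcal F.$$

Let $t\to0$. No step used the randomness of the design. ∎

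## V. Optimal Information Rates under Arbitrary Selection Bias

### A. The Main Result

The data distinguish responses through $\|\cdot\|_\gamma$, while errors in the effect are charged through $\|\cdot\|_2$. We therefore count the distinct effects that are compatible with nearly the same factual data.

**Definition 2. (Counterfactual Entropy)** Let $\mathcal F(g,r)=\{f\in\mathcal F:\|f-g\|_\gamma\le r\}$. Define

$$H_\gamma(\delta,r)=\sup_{g\in\mathcal F}\ \log N\big(\delta,\{T_f:f\in\mathcal F(g,r)\},\|\cdot\|_2\big),$$

where $N$ is the covering number by closed balls with arbitrary centres. For $0\le k\le K=\lceil\log_2(4n)\rceil$, put

$$r_k=\sqrt{2^k/n},\qquad \varepsilon_k=\inf\{\delta>0:H_\gamma(\delta,r_k)\le nr_k^2-1\},\qquad \varepsilon_*=\max_k\varepsilon_k .$$

Thus $\varepsilon_*$ is the critical accuracy for the inequality $H_\gamma(\delta,r)\le nr^2-1$, imposed at all radii $r_k$. The equation in [1] looks only at $r\asymp\delta$.

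**Theorem 2. (Optimal Information Rates)** *Let $\mathcal F$ be convex. For every $P$, every $\gamma$ and every $n\ge1$,*

$$c\,\varepsilon_*^2\ \le\ I_n^*(\mathcal F,\gamma)\ \le\ C\Big(\sum_{k=0}^K\varepsilon_k\Big)^2. \tag{2}$$

*If $\mathcal F$ is also symmetric, then*

$$I_n^*(\mathcal F,\gamma)\ \le\ C\sum_{k=0}^K\varepsilon_k^2. \tag{3}$$

*In particular, $I_n^*\lesssim\varepsilon_*^2\log^2(2n)$ for all convex models, and $I_n^*\lesssim\varepsilon_*^2\log(2n)$ for symmetric ones.*

**Proof.** See Appendix A. ∎

No smoothness, compactness or overlap is assumed. Products of norm balls are convex and symmetric, and remain so if a norm constraint on $T_f$ is added. Shape constraints, such as monotone responses or a nonnegative effect, are covered by (2). If the $\varepsilon_k$ decay geometrically on both sides of their maximum, then $I_n^*\asymp\varepsilon_*^2$.

The bounds on $B_n$ in Appendix A use only that $f\mapsto T_f$ is linear with values in a Hilbert space. For a scalar target, $\varepsilon_k\le2^{k/2}\varepsilon_0/\lfloor e^{2^k-1}\rfloor$. Hence $B_n\asymp\varepsilon_0^2$, which is the modulus of continuity principle of [7].

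### B. When Does Selection Bias Matter?

**Theorem 3. (Harmless Selection Bias)** *Let $\mathcal F$ be convex, let $\mathcal T=\{T_f:f\in\mathcal F\}$, and let $\alpha,d>0$. Assume one of the following.*

1. *The function $\gamma(1-\gamma)$ is bounded away from zero, and $\mathcal T$ has $L_2(P)$ entropy $O(\delta^{-d/\alpha})$.*
2. *For some $\kappa>2\alpha/d$ we have $P(\gamma(1-\gamma)\le t)\lesssim t^\kappa$, and $\mathcal T$ has supremum-norm entropy $O(\delta^{-d/\alpha})$.*

*Then $I_n^*\lesssim n^{-2\alpha/(2\alpha+d)}$. If also $\mathcal F=\mathcal F_0\times\mathcal F_1$, and one factor has $L_2(P)$ entropy $\asymp\delta^{-d/\alpha}$, then $I_n^*\asymp\varepsilon_*^2\asymp n^{-2\alpha/(2\alpha+d)}$.*

**Proof.** See Appendix B. ∎

Case 1, with $\alpha$ the smaller of the two smoothness levels, gives the nonparametric rates of [1]. Case 2 shows that they survive some weak overlap. When $\alpha<d/2$, it even permits $\int\gamma^{-1}dP=\infty$. Stronger selection bias changes the exponent.

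**Theorem 4. (Three Regimes for Sobolev Responses)** *Let $P$ be uniform on $[0,1]^d$ with $d\ge2$, and let $\gamma(x)=x_1^b/2$ with $b>0$. Let $1\le p<2$, and let $\alpha>d/p$ be an integer. Let $\mathcal F=W\times W$, where $W$ is a centred ball of fixed positive radius in the Sobolev space $W_p^\alpha$, with members bounded by 1. Put $\tau=2/p-1$ and $s=2\alpha-d\tau$. Then $I_n^*$ is given, up to constants, by Table I.*

**Table I. Optimal information rates for Sobolev responses.**

| Selection bias | Hardest perturbation | $I_n^*$ |
|---|---|---|
| $b<s/(2\alpha)$ | spread over the population | $n^{-2\alpha/(2\alpha+d)}$ |
| $s/(2\alpha)<b<s/\tau$ | a layer along $x_1=0$ | $n^{-(2\alpha-\tau)/(2\alpha-\tau+d-1+b)}$ |
| $b>s/\tau$ | one spike at an unknown place | $(\log n/n)^{s/(s+b)}$ |

**Proof.** See Appendix C. ∎

After a change on a null set, these propensity scores satisfy $0<\gamma<1$. The formula of [1] would give the first row for every $b$.

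### C. Sharpness

**Theorem 5. (Limits of the Characterization)** *Let $P$ be uniform on $[0,1]$.*

1. *Let $\mathcal F$ consist of all pairs of 1-Lipschitz functions bounded by 1, and let $\gamma(x)=x^{3/2}/2$. Then $\varepsilon_*^2\asymp n^{-2/3}$ and $I_n^*\asymp n^{-2/3}\log n$.*
2. *For all large $n$, there are a nonconvex product model and a propensity score for which $\varepsilon_*^2\le2/n$ but $I_n^*\ge c$.*

**Proof.** See Appendix D. ∎

By Theorem 3 and part 1, both ends of the range $\varepsilon_*^2\lesssim I_n^*\lesssim\varepsilon_*^2\log n$ occur for symmetric models. Part 2 shows that convexity cannot be dropped.

## VI. Rate-adaptive Inference with an Unknown Propensity Score

The prior in Definition 1 may depend on $\gamma$. We now let it depend on the observed design instead. The cost is governed by the weighted Rademacher complexity

$$\mathfrak R_n=\sup_{z_1,\dots,z_n\in\mathcal X\times\{0,1\}}\ \sup_{\sum_i c_i^2\le1}\ \mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\xi_ic_if(z_i)\Big|,$$

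where the $\xi_i$ are independent uniform signs. For measurability, we assume that every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable set $\mathcal F^\circ\subset\mathcal F$.

**Theorem 6. (Adaptation to Selection Bias)** *Let $\mathcal F$ be convex and symmetric. There is a prior $\hat\Pi$, determined by $\mathcal F,P,\sigma_0,\sigma_1$ and $(X_i,\omega_i)_{i\le n}$, such that for every $\gamma$,*

$$\sup_{f\in\mathcal F}\mathbb D_n(\hat\Pi;f,\gamma)\ \le\ C\Big(\sum_{k=0}^K\varepsilon_k^2+\mathfrak R_n^2\,\varepsilon_0^2\Big)\ \lesssim\ \big(\log(2n)+\mathfrak R_n^2\big)\,I_n^*(\mathcal F,\gamma).$$

**Proof.** See Appendix E. ∎

By the Cauchy–Schwarz inequality, $\mathfrak R_n$ is bounded for balls in reproducing kernel Hilbert spaces with bounded kernels. By Dudley's inequality, it is bounded for classes with a finite supremum-norm entropy integral. The latter include the classes of Theorem 4, since there $\alpha>d/2$. One procedure therefore attains every rate in Table I without knowing $\gamma$.

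## VII. Conclusions

For convex models, the effect of selection bias on the optimal information rate is described by the counterfactual entropy $H_\gamma$. The description is exact up to a necessary factor of $\log n$ for symmetric models. For other convex models we do not know whether $\log^2n$ can be reduced to $\log n$. Our priors use the feature distribution $P$, and we make no claim that they can be computed efficiently.

## Appendix A: Proof of Theorem 2

By Theorem 1, it suffices to bound $B_n$. We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information, both in nats.

### 1) The lower bound

Let $0<\delta<\varepsilon_k$ and $N=\lfloor e^{2^k-1}\rfloor+1$, so that $\log N\ge2^{k-1}$. By the definition of $\varepsilon_k$, some $\mathcal F(g,r_k)$ contains $f^1,\dots,f^N$ whose effects are pairwise more than $\delta$ apart. Put $\eta=\min(1,\underline\sigma/4)$. Take the uniform prior on the functions $g+\eta(f^j-g)$, which lie in $\mathcal F$ by convexity.

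By (1), the mutual information between $j$ and $\mathcal D_n$ is at most $(\log N)/16$. If $N\ge3$, Fano's inequality shows that every test errs with probability at least $1-1/16-\log2/\log3>1/4$. If $N=2$, then $k=0$ and the divergence between the two laws is at most $1/8$. Pinsker's inequality gives the same conclusion. Hence $B_n\ge\eta^2\delta^2/16$.

### 2) Two lemmas

Fix numbers $a_k>\varepsilon_k$. At the end we let $a_k\downarrow\varepsilon_k$.

**Lemma A1.** *Let $U,V$ be random elements of the convex hull of a finite subset of $\mathcal F$, with $\mathbb E\|U-V\|_\gamma^2\le\rho^2$.*

*(a) We have $\mathbb E\|T_U-T_V\|_2^2\le4a_0^2(1+n\rho^2)$.*

*(b) If $k\ge1$ and $\rho\ge r_k$, there are a discrete function $J$ of $(U,V)$ and a measurable map $\phi$ such that*

$$\mathsf H(J)\le2^{k+1},\qquad \mathbb E\|T_U-\phi(J,V)\|_2^2\le9(\rho/r_k)^2a_k^2 .$$

**Proof.** For $\lambda\ge1$, convexity gives $\mathcal F(g,\lambda r_k)\subset g+\lambda(\mathcal F(g,r_k)-g)$. So the effects of $\mathcal F(g,\lambda r_k)$ can be covered by at most $e^{2^k-1}$ balls of radius $\lambda a_k$.

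For (a), take $k=0$, $g=V$ and $\lambda=\max(1,\sqrt n\|U-V\|_\gamma)$. Then $T_U$ and $T_V$ lie in a single ball of radius $\lambda a_0$.

For (b), round $V$ to a point $V'$ of a finite $\rho$-net of the convex hull, in the seminorm $\|\cdot\|_\gamma$. Let $L=1+\lceil\|U-V\|_\gamma/\rho\rceil$. Then $U\in\mathcal F(V',L\rho)$ and $\mathbb EL^2\le9$. For each of the countably many values of $(V',L)$, fix an enumerated cover as above, of radius $L\rho a_k/r_k$.

Let $J$ consist of $L$ and the index of the first ball containing $T_U$. Let $\phi$ return the centre of that ball. A positive integer variable with mean at most 3 has entropy at most $1+\log3$. Thus $\mathsf H(J)\le2^k+\log3\le2^{k+1}$. ∎

**Lemma A2.** *Let $f$ have a finitely supported prior on $\mathcal F$, and extend the data to an infinite sequence. Let $J$ be a discrete function of $(f,\mathcal D_t)$, and let $m\ge1$ be an integer. Put $v=1+\max(\sigma_0^2,\sigma_1^2)$. For some deterministic $i\in\{t,\dots,t+m-1\}$,*

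$$\mathbb E\big\|\mathbb E[f\mid J,\mathcal D_i]-\mathbb E[f\mid\mathcal D_i]\big\|_\gamma^2\le2v\,\mathsf H(J)/m .$$

**Proof.** The chain rule gives $\sum_{i=t}^{t+m-1}\mathsf I(J;O_{i+1}\mid\mathcal D_i)\le\mathsf H(J)$. Choose the smallest term.

This term is the expected divergence between the laws of $O_{i+1}$ given $(J,\mathcal D_i)$ and given $\mathcal D_i$. Both have the same marginal for $(X,\omega)$. Given $(X,\omega)$, both are Gaussian mixtures, and their means are the two conditional expectations in the statement, evaluated at $(X,\omega)$.

By Hoeffding's lemma, the second mixture is sub-Gaussian with variance proxy $v$. By the Donsker–Varadhan inequality applied to linear functions, the divergence is at least the squared difference of the means divided by $2v$. Integrating proves the claim. ∎

### 3) The upper bound for convex models

Fix a finitely supported prior. Put $S=\sum_ka_k$ and $m_k=\lfloor na_k/S\rfloor+1$. For $k=K,\dots,1$, we construct times $t_k$ and functions $J_k$ of $(f,\mathcal D_{t_k})$ with $\mathsf H(J_k)\le2^{k+1}$. Write

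$$L_k=\mathbb E\big\|T_f-\mathbb E[T_f\mid J_k,\mathcal D_{t_k}]\big\|_2^2 .$$

Since $r_K\ge2$, the set $\mathcal F(g,r_K)$ is the whole model. Let $t_K=0$, and let $J_K$ be the index of a ball containing $T_f$ in an $a_K$-cover of size at most $e^{2^K-1}$. Then $L_K\le a_K^2$.

Given $J_{k+1}$, where $k\ge0$, apply Lemma A2 with $t=t_{k+1}$ and $m=m_k$. Call the resulting time $t_k$. Set

$$U=\mathbb E[f\mid J_{k+1},\mathcal D_{t_k}],\qquad V=\mathbb E[f\mid\mathcal D_{t_k}].$$

Both lie in $\mathcal F$ by convexity, and

$$\mathbb E\|U-V\|_\gamma^2\le\frac{2v\,2^{k+2}}{m_k}\le\rho^2:=\frac{8vS}{a_k}\,r_k^2 .$$

If $k\ge1$, take $J_k$ and $\phi$ from Lemma A1(b). The variable $\phi(J_k,V)$ is a function of $(J_k,\mathcal D_{t_k})$. It is also a function of $(J_{k+1},\mathcal D_{t_k})$, and $T_U$ is the conditional mean of $T_f$ given that pair. Orthogonality gives

$$L_k\le\mathbb E\|T_f-T_U\|_2^2+\mathbb E\|T_U-\phi(J_k,V)\|_2^2\le L_{k+1}+72vSa_k. \tag{4}$$

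If $k=0$, the same argument with Lemma A1(a) gives $\mathbb E\|T_f-T_V\|_2^2\le L_1+36vSa_0$.

Summing, the Bayes risk given $\mathcal D_{t_0}$ alone is at most $72vS^2$. Since $t_0\le\sum_k(m_k-1)\le n$, we conclude that $B_n\le72vS^2$. This proves (2).

### 4) The upper bound for symmetric models

The previous argument divides the sample among the scales. Symmetry lets every scale use the whole sample.

Let $\mu$ be the law of $(X,\omega)$, and let $\hat\nu=n^{-1}\sum_iY_i\delta_{(X_i,\omega_i)}$. Write $f\mu$ for the signed measure with density $f$. If $|w|\le1$, then $\mathbb E|Yw|^j\le j!\,C^j\|w\|_\gamma^2$ for $j\ge2$. Bernstein's inequality therefore gives a constant $A\ge4$, depending only on $\sigma_0,\sigma_1$, such that

$$P_f\big(n|(\hat\nu-f\mu)(w)|>An\|w\|_\gamma^2+At\big)\le2e^{-t}\qquad(t>0).$$

Given finitely many functions $|w_j|\le1$ and probabilities $p_j>0$ summing to one, define on signed measures

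$$\psi(\nu)=\max_j\big[n|\nu(w_j)|-An\|w_j\|_\gamma^2-A\log(1/p_j)\big]_+ . \tag{5}$$

Let $\Psi$ be the set of finite convex combinations of such functions. Each $\psi\in\Psi$ is convex, even and nonnegative, with $\psi(0)=0$. A union bound and integration of the tail give

$$\mathbb E_f\,\psi(\hat\nu-f\mu)\le2A\qquad(\psi\in\Psi,\ f\in\mathcal F). \tag{6}$$

**Lemma A3.** *Put $\Sigma=\sum_ka_k^2$. For every finite $G\subset\mathcal F$, there is $\psi\in\Psi$ such that $\|T_g\|_2^2\le C\Sigma+Ca_0^2\,\psi(g\mu)$ for all $g\in G$.*

**Proof.** Give $g$ any distribution on $G$, and let $M=\sup_{\psi\in\Psi}\mathbb E\psi(g\mu)$, which is at most $n$. Let $J$ be any function of $g$. In (5), choose $w_j=\mathbb E[g\mid J=j]/(2A)$ and $p_j=\Pr(J=j)$. Bounding the maximum below by the term $j=J$ yields

$$n\,\mathbb E\big\|\mathbb E[g\mid J]\big\|_\gamma^2\le4A\big(M+A\,\mathsf H(J)\big). \tag{7}$$

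We now repeat the recursion without data. Start from $J_K$ as before. Write $U_k=\mathbb E[g\mid J_k]$ and $L_k=\mathbb E\|T_g-T_{U_k}\|_2^2$.

Suppose that $k\ge2$ and $2^k\ge M$. Since $\mathsf H(J_k)\le2^{k+1}$, inequality (7) gives $\mathbb E\|U_k\|_\gamma^2\le24A^2r_{k-1}^2$. Apply Lemma A1(b) at level $k-1$, with $U=U_k$ and $V=0\in\mathcal F$, to obtain $J_{k-1}$. As in (4), we have $L_{k-1}\le L_k+216A^2a_{k-1}^2$.

Stop as soon as $k=1$ or $2^k<M$. At that level, (7) gives $n\mathbb E\|U_k\|_\gamma^2\le C(1+M)$. By orthogonality and Lemma A1(a),

$$\mathbb E\|T_g\|_2^2=L_k+\mathbb E\|T_{U_k}\|_2^2\le C_1\Sigma+C_1a_0^2M .$$

Thus $\inf_{\psi\in\Psi}\mathbb E[\|T_g\|_2^2-C_1a_0^2\psi(g\mu)]\le C_1\Sigma$ for every distribution on $G$. This expression is affine in the distribution and in $\psi$. The distributions form a compact simplex, and $\Psi$ is convex. The minimax theorem gives one $\psi$ for which the bracket is at most $2C_1\Sigma$ at every $g\in G$. ∎

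Let $\mathcal S\subset\mathcal F$ be finite. By symmetry and convexity, $G=\{(f'-f)/4:f,f'\in\mathcal S\}$ lies in $\mathcal F$. Take $\psi$ from Lemma A3, and let $\hat f$ minimize $\psi(\hat\nu-f'\mu)$ over $f'\in\mathcal S$. If the true $f$ lies in $\mathcal S$, convexity and evenness give

$$\psi\big((\hat f-f)\mu/4\big)\le\psi(\hat\nu-f\mu).$$

By Lemma A3 and (6), $\mathbb E_f\|T_{\hat f}-T_f\|_2^2\le C\Sigma$. Hence $B_n\le C\Sigma$, which proves (3). ∎

## Appendix B: Proof of Theorem 3

Write $h=2^k$, $a=\alpha/d$ and $h_1=n^{1/(2a+1)}$. In case 1, inequality (1) and the entropy bound give $\varepsilon_k^2\lesssim\min(h/n,h^{-2a})$.

In case 2, divide $\mathcal T$ into at most $e^{h-1}$ sets of supremum-norm diameter $O(h^{-a})$. Let $D$ be the difference of two effects that lie in one such set and come from one $\mathcal F(g,r_k)$. Splitting the integral according to whether $\gamma(1-\gamma)\le t$, and using (1),

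$$\|D\|_2^2\lesssim h^{-2a}t^\kappa+\frac{h}{nt}.$$

Optimizing over $t$ gives

$$\varepsilon_k^2\lesssim\min\big\{n^{-\kappa/(\kappa+1)}h^{(\kappa-2a)/(\kappa+1)},\ h^{-2a}\big\}.$$

In both cases the bound decays geometrically on either side of $h=h_1$. So $\sum_k\varepsilon_k\lesssim h_1^{-a}$, and (2) gives the upper bound.

For the lower bound, fix the response in the other factor and choose $h\asymp h_1$. The factor with entropy $\asymp\delta^{-1/a}$ is covered by $e^{C'h}$ balls in $L_2(P)$ of radius $r_k$, centred at its own members. For small $c'$, it cannot be covered by $e^{(C'+1)h}$ balls of radius $c'r_k$. So its intersection with one of the first balls needs more than $e^h$ of the smaller ones. The factual distance is at most the $L_2(P)$ distance, so $\varepsilon_k\ge c'r_k\asymp h_1^{-a}$. ∎

## Appendix C: Proof of Theorem 4

We use the theorem of Birman and Solomjak [21]. For $\alpha>d/p$ and $q\ge1$, the unit ball of $W_p^\alpha([0,1]^d)$ has a supremum-norm cover of log-size at most $q$ and radius $O(q^{-\alpha/d})$. Its $L_2$ entropy is of order $\delta^{-d/\alpha}$.

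**Reduction to a layer.** Put $h=2^k$ and $t=T_f-T_g$, where $f\in\mathcal F(g,r_k)$. Then $t$ has bounded Sobolev norm, and $\int x_1^bt^2\le4h/n$ by (1).

Let $u\in(0,1]$ be the reciprocal of an integer. Rounding up to such a value will affect only constants. Tile $\{x_1\le u\}$ by $N=u^{1-d}$ cubes $Q$ of side $u$. Let $\pi_Q$ be the least squares approximation to $t$, among polynomials of degree below $\alpha$, on $Q\cap\{x_1\ge u/2\}$. Put $t'=\sum_Q(t-\pi_Q)1_Q$. By equivalence of norms on polynomials,

$$\|t-t'\|_2^2\lesssim\int_{x_1\ge u/2}t^2\lesssim\frac h{nu^b}.$$

Rescale each $t-\pi_Q$ to the unit cube and divide by $Cu^{\alpha-d/p}$. By the Bramble–Hilbert lemma, the resulting pieces have Sobolev norms $\lambda_Q$ with $\sum_Q\lambda_Q^p\le1$. Undoing this normalization multiplies squared $L_2$ errors by $O(u^s)$.

**Covering the pieces.** For an integer $m\ge1$, record $k_Q=\lfloor m\lambda_Q^p\rfloor$. There are at most $\binom{N+m}{m}$ possible records.

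First, cover each piece with $k_Q\ge1$ using log-size $k_Q$, and replace the other pieces by zero. There are at most $m$ pieces of the first kind. Each has squared error $O(m^{-2/p})$, because $\alpha>d/p$. The others contribute $O(\sum_{k_Q=0}\lambda_Q^2)=O(m^{-\tau})$. The total log-size is $O(m\log(e+N/m))$. Take $m=\lfloor ch/\log(e+N/h)\rfloor$ with $c$ small, and use the single centre zero if $m=0$. This gives

$$\varepsilon_k^2\lesssim\frac h{nu^b}+u^s\min\Big\{1,\frac{\log(e+N/h)}h\Big\}^\tau. \tag{8}$$

Second, take $m=N$ and cover every piece using log-size $(k_Q+1)q$, where $q\ge1$. The total log-size is at most $4Nq$, and the total squared error is $O(N^{-\tau}q^{-2\alpha/d})$. Taking $q=h/(8N)$ gives

$$\varepsilon_k^2\lesssim\frac h{nu^b}+u^{s/d}h^{-2\alpha/d}\qquad(h\ge N). \tag{9}$$

In the range $N\le h<8N$, inequality (9) follows from (8) instead.

**Summing over scales.** Define

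$$u_*=n^{-1/(2\alpha-\tau+d-1+b)},\quad N_*=u_*^{1-d},\quad \eta^2=u_*^{2\alpha-\tau},\quad h_1=n^{d/(2\alpha+d)},\quad z=h/N_* .$$

Then $\eta^2=N_*/(nu_*^b)=u_*^sN_*^{-\tau}$ is the middle rate in Table I.

For $h>h_1$, the global cover gives $\varepsilon_k^2\lesssim h^{-2\alpha/d}$. For $N_*\le h\le h_1$, take $u=u_*z^{(2\alpha+d)/(s+bd)}\in[u_*,1]$ in (9). This gives

$$\varepsilon_k^2\lesssim\eta^2z^{(s-2\alpha b)/(s+bd)}. \tag{10}$$

At $h=h_1$, the right side equals $n^{-2\alpha/(2\alpha+d)}$. Hence $(\sum_{h\ge N_*}\varepsilon_k)^2$ is $O(n^{-2\alpha/(2\alpha+d)})$ if $b<s/(2\alpha)$, and $O(\eta^2)$ if $b>s/(2\alpha)$. In the first case we also have $\eta^2\le n^{-2\alpha/(2\alpha+d)}$.

Now let $h<N_*$. If $b<s/\tau$, take $u=u_*z^{(1+\tau)/(s+b)}$ in (8). Then

$$\varepsilon_k^2\lesssim\eta^2z^{(s-b\tau)/(s+b)}\log^\tau(e/z),$$

so these scales contribute $O(\eta)$ to $\sum_k\varepsilon_k$.

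If $b>s/\tau$, put $\theta=\min(1,(\log n)/h)^\tau$ and $u=(h/(n\theta))^{1/(s+b)}\le u_*$. Then $\log N\lesssim\log n$, and (8) gives

$$\varepsilon_k^2\lesssim(h/n)^{s/(s+b)}\theta^{b/(s+b)} .$$

This decays geometrically on either side of $h=\log n$, where it equals the third rate. In this case $\eta^2=n^{-s/(s+b)}N_*^{(s-b\tau)/(s+b)}$ is smaller than that rate. The three upper bounds now follow from (2).

**Lower bounds.** The first rate is a lower bound for every $\gamma$, by the last paragraph of Appendix B. For the others, set $f_0=0$. Let $\varphi_Q$ be a fixed smooth bump, dilated and translated into $Q$.

With $u\asymp u_*$, the functions $f_1=cu^{\alpha-1/p}\sum_Q\pm\varphi_Q$ lie in $W$. Changing one sign has divergence $O(nu^{2\alpha-2/p+d+b})=O(1)$. Assouad's lemma [22] gives $B_n\gtrsim Nu^{2\alpha-2/p+d}\asymp\eta^2$.

With $u\asymp(\log n/n)^{1/(s+b)}$, the $N$ functions $f_1=cu^{\alpha-d/p}\varphi_Q$ lie in $W$. Their divergences from zero are $O(c^2\log n)$, while $\log N\asymp\log n$ because $d\ge2$. For small $c$, Fano's inequality gives $B_n\gtrsim u^s$. Theorem 1 completes the proof. ∎

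## Appendix D: Proof of Theorem 5

**Part 1.** When $d=1$, the layer in Appendix C is a single interval. So (9) and (10) also hold for Lipschitz functions, with $\alpha=1$, $p=\infty$, $\tau=-1$, $s=3$ and $N_*=1$. For $b=3/2$, the exponent of $z$ in (10) is zero and $\eta^2=n^{-2/3}$. Together with the global cover for $h>h_1$, this gives $\varepsilon_*^2\lesssim n^{-2/3}$.

For each $j\ge0$ with $2^j\le cn^{2/9}$, fill $[2^{-j-1},2^{-j}]$ with disjoint tent functions of width $u_j=n^{-1/3}2^{j/2}$ and height $u_j/2$. Let $f_0=0$, and let $f_1$ be the sum of all the tents with independent uniform signs.

Changing one sign has divergence $O(nu_j^32^{-3j/2})=O(1)$. By the two-point bound, each tent contributes at least $cu_j^3$ to the Bayes risk. Each $j$ therefore contributes at least $c2^{-j}u_j^2=cn^{-2/3}$. Hence $I_n^*\gtrsim n^{-2/3}\log n$. Both assertions now follow from (3).

**Part 2.** Let $\gamma=0$ on $[0,1/2)$ and $\gamma=1/2$ on $[1/2,1]$. Let $\xi_1,\dots,\xi_{2n}$ be independent Rademacher functions on the second interval. The model consists of the pairs $(0,f_1^j)$, where $f_1^j=(-1)^j$ on the first interval and $f_1^j=2n^{-1/2}\xi_j$ on the second.

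Distinct members are at factual distance $\sqrt{2/n}>r_0$, so $\varepsilon_0=0$. Two balls of radius $\sqrt{2/n}$ cover all the effects, so $\varepsilon_k^2\le2/n$ for $k\ge1$.

Let $\Lambda_j$ be the likelihood ratio of member $j$ against $f=0$. Then

$$\mathbb E_0\Lambda_j^2\le e^{4/\sigma_1^2},\qquad \mathbb E_0\Lambda_j\Lambda_l\le\cosh^n\!\big(4/(n\sigma_1^2)\big)=1+O(1/n)\quad(j\ne l).$$

So the uniform mixtures over even and over odd $j$ both have $\chi^2$ divergence $O(1/n)$ from the law under $f=0$. Their total variation distance tends to zero. Effects of opposite parity are at least $\sqrt2$ apart, so $B_n\ge c$. ∎

## Appendix E: Proof of Theorem 6

If all effects agree $P$-almost everywhere, any point prior on $\mathcal F$ has zero risk. Assume otherwise.

Enumerate the finitely supported priors on $\mathcal F^\circ$ with rational weights. For each, compute the worst-case risk over $\mathcal F^\circ$, conditionally on the observed design. By bounded convergence, this equals the worst-case conditional risk over $\mathcal F$. The infimum of these values is positive, by Theorem 1 and a two-point prior. Let $\hat\Pi$ be the first prior within a factor 2 of the infimum. This choice is measurable and does not involve $\gamma$.

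For $\mathcal S\subset\mathcal F^\circ$, let $\hat B(\mathcal S)$ be the fixed-design version of $B_n$ for the model $\mathcal S$. By Theorem 1,

$$\sup_{f\in\mathcal F}\mathbb D_n(\hat\Pi;f,\gamma)\le\mathbb E\hat B(\mathcal F^\circ)/\sigma^2 .$$

By monotone convergence, it suffices to bound $\mathbb E\hat B(\mathcal S)$ for finite $\mathcal S$. For this purpose we may use an estimator that depends on $\gamma$.

Take $G$ and $\psi$ as at the end of Appendix A. Let $\mu_n$ be the empirical law of the design, and let $\tilde f$ minimize $\psi(\hat\nu-f'\mu_n)$ over $f'\in\mathcal S$. Suppose that the true $f$ lies in $\mathcal S$, and put $\zeta=\hat\nu-f\mu_n$. Then

$$(\tilde f-f)\mu=\zeta-(\hat\nu-\tilde f\mu_n)+f(\mu_n-\mu)-\tilde f(\mu_n-\mu).$$

Convexity, evenness and the definition of $\tilde f$ give

$$\psi\big((\tilde f-f)\mu/4\big)\le\psi(\zeta)+\Delta,\qquad \Delta=\max_{f'\in\mathcal S}\psi\big(f'(\mu_n-\mu)\big).$$

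Given the design, $\Delta$ is fixed and the law of $\zeta$ does not depend on $f$. Lemma A3, together with (6) at $f=0$, yields

$$\mathbb E\hat B(\mathcal S)\le C\Sigma+Ca_0^2\,\mathbb E\Delta .$$

For $|w|\le1$, let $Z(w)=\max_{f'\in\mathcal S}n|(\mu_n-\mu)(f'w)|$. Symmetrization gives $\mathbb EZ(w)\le2\mathfrak R_n\sqrt n\|w\|_\gamma$. The centred summands are bounded by 2 and have variance at most $\|w\|_\gamma^2$. By Bousquet's inequality [23], with probability at least $1-e^{-t}$,

$$Z(w)\le\mathbb EZ(w)+\sqrt{2t\big(n\|w\|_\gamma^2+4\mathbb EZ(w)\big)}+\tfrac23t\le4\mathfrak R_n^2+2n\|w\|_\gamma^2+4t .$$

Since $A\ge4$, a union bound with weights $p_j$ gives $\mathbb E\Delta\le4\mathfrak R_n^2+4$ when $\psi$ has the form (5). The bound passes to convex combinations. Letting $a_k\downarrow\varepsilon_k$ proves the first inequality of the theorem. The second follows from the lower bound in (2). ∎
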